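\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\relint}[1]{\operatorname{relint}(#1)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\title{Learning in Matrix Games can Follow Any Flow: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning algorithms that are simple to describe can behave in complicated ways when they play against each other.
Andrade, Frongillo, and Piliouras made this precise by showing that replicator dynamics in finite matrix games can approximate any $C^1$ flow on a simplex.
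Their argument passes through polynomial approximation and three auxiliary population models.
In this paper we write the game down directly.
Its actions are sample points of the state space, and the payoff of one action against another is a fixed multiple of the inner product of the first point with a velocity sampled at the second.
The verification takes about a page and uses no approximation theorem, no population model, and no change of time.
It applies to Lipschitz systems on any convex body in $\reals^n$ and gives a payoff matrix of rank at most $n$.
As an example, we give such a game for the Lorenz system.
\end{abstract}

\section{Introduction}\label{sec:intro}
When several agents learn at once, each one changes the problem that the others are trying to solve.
Replicator dynamics on a matrix game is among the most basic models of this feedback: payoffs are bilinear, and an action gains weight at the rate by which it outperforms the average.
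Nevertheless, \citet{AFP21} showed that this model can imitate any $C^1$ flow on a simplex, to any accuracy and for any finite length of time.

Their game emerges at the end of a long chain of transformations, and its relation to the target system is hard to see.
This raises a question: \emph{Can the game be read directly from the system it is meant to imitate?}

We show that it can.

\medskip\noindent
\textbf{Informal Main Theorem.}
\textit{Tilt the target vector field slightly inwards, and record its values $b_1,\dots,b_m$ at finely spaced points $a_1,\dots,a_m$.
For large $\lambda$, replicator dynamics on the game $A_{kl}=2\lambda\ip{a_k}{b_l}$ approximates the target system.}
\medskip

The reason is that a state $y$ can be represented by a Gaussian bump of probability, centred at $y$, on the sample points.
Against this mixed strategy the payoff of action $k$ is a linear function of $a_k$, whose slope is proportional to the average velocity near $y$.
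Replicator dynamics reweights actions exponentially in their payoffs, and a Gaussian multiplied by the exponential of a linear function is a translated Gaussian.
The bump therefore keeps its shape and moves with the average velocity.

We fix notation in~\S\ref{sec:prelims} and give the main result in~\S\ref{sec:main}, with the two calculations behind it in Appendix~\ref{app:proofs}.
The example in~\S\ref{sec:lorenz} and the consequences in~\S\ref{sec:disc} are not needed for the proof.

\subsection{Related Work}\label{subsec:related}
Realizing prescribed dynamics inside a restricted model is a theme that goes back at least to \citet{Smale76} in ecology.
For matrix games, the only earlier proof we know is that of \citet{AFP21}, whose embedding is reused by \citet{AFP22} to study Turing completeness.
It approximates the vector field by the Stone--Weierstrass theorem, adds an inward correction, and controls trajectories by a Gr\"onwall estimate.
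It then extends the system to a generalized Lotka--Volterra system on the positive orthant, adds dummy species, applies the monomial change of variables of \citet{BG89}, and passes to the simplex by Theorem~7.5.1 of \citet{HS98}.
This last step changes the speed along orbits, so further care is needed to compare the flows at equal times, as the theorem requires.

The ingredients of our proof have precedents of their own.
Replicator equations with low-rank payoffs are known to have solutions of exponential form, governed by a small system of ODEs \citep{Karev08,KNB09}.
Our Theorem~\ref{thm:embed} is an instance of that reduction, read in reverse.
Averaging with normalized Gaussian weights is the estimator of \citet{Nadaraya64} and \citet{Watson64}.
Its universal approximation property was proved by \citet{Benaim94}, and its softmax form is familiar from work on attention (e.g.~\citealp{GB23}).
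Closest in strategy are \citet{KV13}, who combine a low-rank reduction with an approximation argument to produce prescribed dynamics in Lotka--Volterra systems, and \citet{FN93}, who do so for recurrent neural networks.

Our contribution is the observation that one set of Gaussian weights can serve both as the approximation scheme and as the embedding into the simplex.
The denominator that turns the weights into an average is the one that turns them into a mixed strategy, so no factor is left over to be absorbed by a change of time.
We keep the inward correction and the Gr\"onwall estimate of \citet{AFP21}, and replace all their other steps by one inequality and one differentiation.
None of the results cited above is assumed in the proof.

\section{Preliminaries}\label{sec:prelims}
\subsection{Matrix Games and Replicator Dynamics}
A symmetric \emph{matrix game} with actions $[m]=\{1,\dots,m\}$ is specified by $A\in\reals^{m\times m}$, where $A_{kl}$ is the payoff of action $k$ against action $l$.
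Mixed strategies form the simplex $\Delta^m=\{p\in\reals^m_+:\sum_k p_k=1\}$.
\emph{Replicator dynamics} (RD) on $A$ is the system
\begin{equation}\label{eq:RD}
  \dot p_k=p_k\big((Ap)_k-p^\intercal Ap\big),\qquad k\in[m].
\end{equation}

\subsection{Dynamical Systems Theory}
We write $|\cdot|$ for the Euclidean norm, so that $\|\cdot\|_\infty\le|\cdot|$.
A \emph{convex body} is a compact convex set $\Y\subset\reals^n$, $n\ge1$, with nonempty interior.
Its relative interior $\relint{\Y}$ is then its ordinary interior.
A \emph{diffeomorphism} is a $C^1$ bijection with a $C^1$ inverse.

A Lipschitz vector field $h:\Y\to\reals^n$ \emph{generates a flow} $\Phi$ on $\Y$ if, for every $y\in\Y$, the solution $\Phi^t(y)$ of $\dot y=h(y)$ starting at $y$ exists in $\Y$ for all $t\ge0$.
We ask nothing about negative times, so this covers both invertible flows and fields that point into $\Y$ at its boundary.
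Every $C^1$ field on a convex body is Lipschitz.
A set is \emph{forward invariant} if trajectories that start in it stay in it for $t\ge0$.

Besides existence and uniqueness of solutions, we use two textbook facts.
The first is that a convex body $\Y$ has a \emph{supporting hyperplane} at each boundary point $z$: for some unit vector $\nu$, the function $\ip{\nu}{\cdot}$ attains its maximum over $\Y$ at $z$.
The second is \emph{Gr\"onwall's inequality}: if $C,L\ge0$ and a continuous function $w$ satisfies $w(t)\le C+L\int_0^t w$ on $[0,T]$, then $w(t)\le Ce^{Lt}$ on $[0,T]$.

\subsection{Softmax Systems}
Take \emph{centres} $a_1,\dots,a_m\in\reals^n$ not all lying in one affine hyperplane, \emph{velocities} $b_1,\dots,b_m\in\reals^n$, and $\lambda>0$.
The associated \emph{softmax system} on $\reals^n$ is
\begin{equation}\label{eq:softmax}
  \dot y=v(y)=\sum_{k\in[m]}f_k(y)\,b_k,
  \qquad\text{where}\qquad
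  f_k(y)=\frac{e^{-\lambda|y-a_k|^2}}{\sum_{l\in[m]}e^{-\lambda|y-a_l|^2}}.
\end{equation}
The field $v$ is smooth and bounded, so its solutions exist for all time.
The weights define a smooth map $f=(f_1,\dots,f_m):\reals^n\to\relint{\Delta^m}$.

\section{Main Result: Universality by Sampling the Vector Field}\label{sec:main}
In this section we state the universality theorem and derive it from two facts about softmax systems.
The notion of approximation is that of \citet[Definition~1]{AFP21}.

\begin{definition}\label{def:embed}
Let $\Psi$ and $\Theta$ be flows on $\X$ and $\Z$.
We say $\Psi$ is \emph{$(\epsilon,T)$-approximately embedded} in $\Theta$ if there are a space $\Y$ and a subset $\Z'\subseteq\Z$ such that:
\begin{enumerate}[label=(\roman*)]
  \item $\Y$ has diameter $1$ in the norm $\|\cdot\|_\infty$.
  \item There are diffeomorphisms $g:\X\to\Y$ and $f:\relint{\Y}\to\Z'$.
  \item $\|g(\Psi^t(g^{-1}(y)))-f^{-1}(\Theta^t(f(y)))\|_\infty<\epsilon$ whenever $y\in\relint{\Y}$ and $t\in[0,T]$.
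\end{enumerate}
\end{definition}

For (iii) to make sense, $\Theta^t(f(y))$ must remain in $\Z'$, and we will verify this.
The definition also allows $g$ to distort distances.
Ours is only a translation and a rescaling, independent of $\epsilon$ and $T$.

\begin{theorem}\label{thm:main}
Let $\Psi$ be a flow on a convex body $\X\subset\reals^n$, generated by a Lipschitz vector field.
For all $\epsilon,T>0$ there is a matrix $A\in\reals^{m\times m}$, for some $m$, such that $\Psi$ is $(\epsilon,T)$-approximately embedded in the flow of RD on $A$.
Moreover, $A$ has rank at most $n$.
\end{theorem}

Theorem~1 of \citet{AFP21} is the case where $\X$ is a simplex and the field is $C^1$, without the rank bound.
We obtain Theorem~\ref{thm:main} from Theorems~\ref{thm:approx} and~\ref{thm:embed} below, following the scheme
\[
  \underset{\text{target}}{\Psi}
  \ \xrightarrow{\ \text{rescale by }g\ }\
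  \Phi
  \ \xrightarrow[\text{Theorem~\ref{thm:approx}}]{\ \text{average with }f\ }\
  \underset{\text{softmax}}{\Gamma}
  \ \xrightarrow[\text{Theorem~\ref{thm:embed}}]{\ \text{embed with }f\ }\
  \underset{\text{RD}}{\Theta}.
\]
We state each with the idea of its proof, and then combine them.

\begin{theorem}\label{thm:approx}
Let $\Y\subset\reals^n$ be a convex body with $0$ in its interior, and let $\Phi$ be a flow on $\Y$ generated by an $L$-Lipschitz field $h$.
For all $\epsilon,T>0$ there is a softmax system whose flow $\Gamma$ satisfies:
\begin{enumerate}[label=(\roman*)]
  \item $\relint{\Y}$ is forward invariant under $\Gamma$.
  \item $|\Phi^t(y)-\Gamma^t(y)|<\epsilon$ whenever $y\in\relint{\Y}$ and $t\in[0,T]$.
\end{enumerate}
\end{theorem}

We spread the centres finely over $\Y$ and set $b_k=h(a_k)-\delta a_k$ for a small $\delta>0$.
When $\lambda$ is large, nearly all the weight sits on centres close to $y$, so $v(y)$ is close to $h(y)-\delta y$.
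At the boundary the pull $-\delta y$ outweighs the averaging error, which gives (i), and Gr\"onwall's inequality gives (ii).
The proof is in Appendix~\ref{app:approx}.

\begin{theorem}\label{thm:embed}
Let $\Gamma$ be the flow of a softmax system (eq.~\ref{eq:softmax}), and let $\Theta$ be the flow of RD on the matrix
\[
  A_{kl}=2\lambda\ip{a_k}{b_l},\qquad k,l\in[m].
\]
Then:
\begin{enumerate}[label=(\roman*)]
  \item $f$ is a diffeomorphism from $\reals^n$ onto its image.
  \item $\Theta^t(f(y))=f(\Gamma^t(y))$ for all $y\in\reals^n$ and all $t$.
\end{enumerate}
\end{theorem}

Both parts hold because $\log f_k(y)$ is affine in $y$, up to a term shared by all actions.
Subtracting two such logarithms gives (i), and differentiating one along a trajectory gives (ii).
The proof is in Appendix~\ref{app:embed}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $x_0$ be an interior point of $\X$ and $D$ the $\|\cdot\|_\infty$-diameter of $\X$.
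Put $g(x)=(x-x_0)/D$ and $\Y=g(\X)$, which has diameter $1$.
Apply Theorem~\ref{thm:approx} to $\Phi^t=g\circ\Psi^t\circ g^{-1}$ to get $\Gamma$, and take $A$, $\Theta$, and $f$ from Theorem~\ref{thm:embed}.
Then $f$ restricts to a diffeomorphism from $\relint{\Y}$ onto $\Z'=f(\relint{\Y})$.
For $y\in\relint{\Y}$ and $t\in[0,T]$, the point $\Theta^t(f(y))=f(\Gamma^t(y))$ lies in $\Z'$ by forward invariance, and
\[
  \|g(\Psi^t(g^{-1}(y)))-f^{-1}(\Theta^t(f(y)))\|_\infty\le|\Phi^t(y)-\Gamma^t(y)|<\epsilon.
\]
Finally, $A$ is the product of an $m\times n$ and an $n\times m$ matrix, so its rank is at most $n$.
\end{proof}

\section{A Low-Rank Lorenz Game}\label{sec:lorenz}
To illustrate the construction, consider the system of \citet{Lorenz63} with its classical parameters $10$, $28$, and $8/3$.
After the origin is moved to $(0,0,38)$, its vector field is
\[
  h(y)=\Big(10(y_2-y_1),\ \ -y_1(10+y_3)-y_2,\ \ y_1y_2-\tfrac83(y_3+38)\Big).
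\]
Completing the square gives
\[
  \ip{y}{h(y)}=-10y_1^2-y_2^2-\tfrac83y_3^2-\tfrac{304}{3}y_3\le-|y|^2+\tfrac{304^2}{60},
\]
which is negative when $|y|=40$.
The ball of radius $40$ is therefore forward invariant, and Theorems~\ref{thm:approx} and~\ref{thm:embed} apply to it.
In the resulting game each player names one of finitely many points of the ball, and naming $a$ against $a'$ pays
\[
  2\lambda\,\ip{a}{h(a')-\delta a'}.
\]
Greater accuracy calls for more points, but the rank never exceeds three.
By comparison, the Lorenz game of \citet{AFP21} exploits the polynomial form of $h$ to reproduce its orbits exactly, at a different speed, with only $11$ actions.
Our game is larger and approximate, and runs on the clock of the target system.

\section{Discussion}\label{sec:disc}
We have shown that a game imitating a given flow can be assembled from samples of its vector field.
As in the original theorem, the guarantee concerns a finite time horizon and initial strategies in $\Z'$.
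The intermediate results of \citet{AFP21} on generalized Lotka--Volterra systems are bypassed rather than reproved.
The explicit form of the game has two further consequences.

\subsection{The Number of Actions}
In the notation of Appendix~\ref{app:approx}, we may take the centres to be a maximal set of points of $\Y$ at mutual distance greater than $s$.
Comparing volumes gives $m\le(1+2R/s)^n$.
Substituting the value of $s$, we find that for an $L$-Lipschitz field Theorem~\ref{thm:main} holds with
\[
  m\le C\big(1+LTe^{LT}/\epsilon\big)^n,
\]
where $C$ depends only on $\X$.

\subsection{Multiplicative Weights as Euler's Method}
Multiplicative Weights Update with step size $\eta$ multiplies each $p_k$ by $e^{\eta(Ap)_k}$ and renormalizes.
In our game $(Af(y))_k=2\lambda\ip{a_k}{v(y)}$, so by eq.~\ref{eq:log} below this update sends $f(y)$ to $f(y+\eta v(y))$.
On the image of $f$, the discrete-time learning algorithm is thus exactly Euler's method for the softmax system, for every step size.

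\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:approx}}\label{app:approx}
\begin{proof}
Choose $0<r\le R$ so that $\Y$ lies between the closed balls of radii $r$ and $R$ about $0$, and set
\[
  \delta=\frac{\epsilon}{3RTe^{LT}},\qquad
  u(y)=h(y)-\delta y,\qquad
  s=\frac{\delta r}{4(L+\delta)}.
\]
Then $u$ varies by at most $\delta r/2$ between points at distance at most $2s$.
By compactness, choose centres $a_1,\dots,a_m\in\Y$ so that every point of $\Y$ is within $s$ of one of them.
No hyperplane contains them all, since $s<r$ and $\Y$ contains a ball of radius $r$.
Let $b_k=u(a_k)$.

For $y\in\Y$ the denominator in eq.~\ref{eq:softmax} is at least $e^{-\lambda s^2}$, so a centre farther than $2s$ from $y$ has weight $f_k(y)\le e^{-3\lambda s^2}$.
Treating near and far centres separately, and fixing $\lambda$ large enough, we get for all $y\in\Y$
\begin{equation}\label{eq:avg}
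  |v(y)-u(y)|\le\sum_k f_k(y)\,|u(a_k)-u(y)|
  \le\frac{\delta r}{2}+2m\,e^{-3\lambda s^2}\max_{\Y}|u|<\delta r.
\end{equation}

For (i), suppose that a trajectory of $\Gamma$ starts in the interior of $\Y$ and first meets the boundary at $z$.
Let $\nu$ be a unit vector such that $\ip{\nu}{\cdot}$ is maximized over $\Y$ at $z$.
Then $\ip{\nu}{v(z)}\ge0$ because this trajectory arrives at $z$ from within $\Y$, and $\ip{\nu}{h(z)}\le0$ because $\Phi^t(z)$ stays in $\Y$.
Also $\ip{\nu}{z}\ge r$, because $r\nu\in\Y$.
Hence
\[
  \ip{\nu}{v(z)-u(z)}=\ip{\nu}{v(z)}-\ip{\nu}{h(z)}+\delta\ip{\nu}{z}\ge\delta r,
\]
contradicting eq.~\ref{eq:avg}.

For (ii), let $y\in\relint{\Y}$ and $w(t)=|\Phi^t(y)-\Gamma^t(y)|$.
Both trajectories stay in $\Y$, where $h$ is $L$-Lipschitz and $|v-h|\le\delta r+\delta R\le2\delta R$ by eq.~\ref{eq:avg}.
Integrating the two ODEs gives $w(t)\le2\delta RT+L\int_0^t w$ on $[0,T]$.
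By Gr\"onwall's inequality, $w(t)\le2\delta RTe^{LT}<\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:embed}}\label{app:embed}
\begin{proof}
Expanding the square in eq.~\ref{eq:softmax} gives
\begin{equation}\label{eq:log}
  \log f_k(y)=2\lambda\ip{a_k}{y}-\lambda|a_k|^2-c(y),
\end{equation}
where $c$ is smooth and does not depend on $k$.

For (i), eq.~\ref{eq:log} shows that $y\mapsto\big(\log(f_k(y)/f_1(y))\big)_{k\in[m]}$ is an affine map.
It is injective because the vectors $a_k-a_1$ span $\reals^n$, so it has an affine left inverse.
Composing that inverse with $p\mapsto(\log(p_k/p_1))_{k\in[m]}$ gives a smooth left inverse of $f$, defined on all of $\relint{\Delta^m}$.

For (ii), let $y(t)$ solve eq.~\ref{eq:softmax} and put $p(t)=f(y(t))$, so that $\dot y=\sum_l p_lb_l$.
Differentiating eq.~\ref{eq:log}, and writing $\dot c$ for the derivative of $c(y(t))$, we get
\[
  \frac{\dot p_k}{p_k}=2\lambda\sum_l\ip{a_k}{b_l}\,p_l-\dot c=(Ap)_k-\dot c.
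\]
Multiply by $p_k$ and sum over $k$.
Since $\sum_k p_k=1$ and $\sum_k\dot p_k=0$, this gives $\dot c=p^\intercal Ap$.
Thus $p(t)$ solves eq.~\ref{eq:RD}, and (ii) follows from uniqueness of solutions.
\end{proof}

\end{document}
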